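\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\bs{\boldsymbol}
\def\real{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Direct Approach to the Stability of High-Gain Observer Based Tracking\\ for a Multi-rotor UAV with Fast Rotors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{We give a short proof of the output feedback stability theorem of Boss and Srivastava for a multi-rotor with an extended high-gain observer (EHGO). Their domain of operation is the unit ball of a norm, and this norm satisfies one linear differential inequality. Integrating it shows both that trajectories stay in the domain and that they converge exponentially to a neighborhood of the origin. No cascade theorem or singular perturbation argument is needed. As in the original analysis, disturbance rates are bounded by $\kappa$, the commands are well defined, and the observer parameter $\epsilon$ and rotor time constant $\tau_m$ are small. For the closed loop analyzed there, which leaves the rotor lag out of the tracking dynamics, we obtain the stated radius $O(\epsilon\kappa)$. With the lag restored, and under a regularity condition on the commands, we obtain this radius when $\tau_m=O(\epsilon)$, and we show that this restriction is necessary. The printed claim that every compact subset of the domain is invariant is false. We prove instead that trajectories from any such subset stay in a compact part of the domain.}
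\end{abstract}

\section{Introduction}
An extended high-gain observer estimates the state of a plant together with a lumped disturbance, which a feedback linearizing controller can then cancel~\cite{FK}. Boss and Srivastava~\cite{BS}, continuing their work with Khalil~\cite{BSK}, used this design to make a multi-rotor follow an unknown trajectory. Their main result~\cite[Theorem~3]{BS} concerns compact sets of initial errors in an explicit domain. It asserts invariance, and exponential convergence to an $O(\epsilon\kappa)$ neighborhood of the origin.

The usual analysis of such loops is based on singular perturbations~\cite{EK,AK,FK}. It applies to very general plants, but it must follow the trajectory through a fast transient and then through a slow phase. The proof in~\cite{BS} takes this route. It establishes an invariant domain and applies a cascade theorem three times, to the state feedback loop, the rotors, and the observer. It then appeals to the arguments of a separation theorem and a perturbation lemma~\cite[Theorem~14.6 and Lemma~9.2]{Khalil}. We know of no proof of this theorem by a different route.

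Actuator dynamics in observer-based loops have been studied as well. Aldhaheri and Khalil~\cite{AlK} considered unmodeled actuators. Patelski and Pazderski~\cite{PP} used a composite quadratic Lyapunov function for a linear input lag that is absent from the observer, and found limits on the observer bandwidth. Dao, Le, and Nguyen~\cite{DLN} place a rotor model in the observer and study noise and delay in a sampled design.

Our argument treats the errors one at a time, in the order in which they drive each other. We keep the model, the scaled errors, and the quadratic forms of~\cite{BS}. The use of saturation with a high-gain observer goes back to~\cite{EK}. Combining Lyapunov functions by a maximum is an idea from small-gain theory~\cite{JMW,DRW}. The observation that shortens the proof is that the domain chosen in~\cite{BS} already supplies the right weights for this maximum.

This paper makes three contributions. First, we show that the norm whose unit ball is the domain of operation decays at an explicit rate, up to an additive input. The observer transient enters only through its integral, which is small, so it needs no separate treatment. For small $\epsilon$ and $\tau_m$, this proves the theorem for the closed loop analyzed in~\cite{BS}, with invariance understood as confinement to the domain.

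Second, we cover two terms that are missing from that closed loop: the effect of attitude error on translation, and the lag between commanded and actual rotor speeds. The lag costs one elementary inequality and one regularity assumption, and it adds $O(\tau_m)$ to the radius.

Third, we show that our two departures from the printed statement are forced. An arbitrary compact set is not invariant, and for fixed $\tau_m$ the error of the full system need not vanish with $\epsilon$.

Sections~\ref{sec:dyn} and~\ref{sec:design} recall the model and the design. Section~\ref{sec:stab} states the results, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\begin{table}[t]
\centering
\caption{List of Symbols}
\begin{tabular}{cl}
\hline
$\bs q=(\bs\rho,\bs\xi)$ & Translational and rotational tracking errors\\
$\bs\chi,\ \hat{\bs\chi},\ \hat{\bs\chi}_s$ & Extended state, its estimate, and the saturated estimate\\
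$\bs\omega_s,\ \hat{\bs\omega}_s,\ \bs\omega_{sd}$ & Actual, simulated, and commanded squared rotor speeds\\
$\bs\Delta=(\bs\eta,\tilde{\bs\omega}_s,\tilde{\bs\omega})$ & Scaled observer error and rotor simulation errors\\
$\epsilon,\ \tau_m,\ h$ & Observer parameter, rotor time constant, and their maximum\\
$N$ & Norm whose open unit ball is the domain $\Omega_q$\\
\hline
\end{tabular}
\end{table}

\section{System Dynamics}\label{sec:dyn}
This section recalls the model of~\cite{BS} in error coordinates.

\subsection{Rotational and Translational Dynamics}
Let $\bs\vartheta_1=(\phi,\theta,\psi)$ be the Z-Y-X Euler angles, let $\bs\vartheta_r$ be the attitude commanded by the controller, and put $\bs\xi_1=\bs\vartheta_1-\bs\vartheta_r$. Let $\bs\rho_1$ be the position relative to a reference with position, velocity, acceleration, and jerk $\bs p_{c_1},\bs p_{c_2},\bs p_{c_3},\bs\sigma_{pc}$. The errors $\bs\rho=(\bs\rho_1,\bs\rho_2)$ and $\bs\xi=(\bs\xi_1,\bs\xi_2)$ obey
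\begin{equation}\label{eq:plant}
\begin{aligned}
\dot{\bs\rho}_1&=\bs\rho_2, & \dot{\bs\rho}_2&=-\frac{v_f}{m}R_3(\bs\vartheta_1)+g\bs e_z+\bs\sigma_\rho-\bs p_{c_3},\\
\dot{\bs\xi}_1&=\bs\xi_2, & \dot{\bs\xi}_2&=f(\bs\xi_2,\bs\vartheta_1,\bs\nu)+G(\bs\vartheta_1)\bs\tau+\bs\varsigma_\xi .
\end{aligned}
\end{equation}
Here $v_f$ is the thrust, $\bs\tau$ is the torque, and $\bs\sigma_\rho,\bs\varsigma_\xi$ are lumped disturbances. The known signal $\bs\nu$ approximates $\dot{\bs\vartheta}_r$ and is written $\dot{\bar{\bs\vartheta}}_r$ in~\cite{BS}. The thrust axis is
\[
R_3=(\cos\phi\sin\theta\cos\psi+\sin\phi\sin\psi,\ \cos\phi\sin\theta\sin\psi-\sin\phi\cos\psi,\ \cos\phi\cos\theta).
\]
About the rigid body terms we need only that $f$, $G$, and $G^{-1}$ are smooth where $|\theta|<\pi/2$.

\subsection{Actuator Dynamics}
The $n$ rotor speeds $\bs\omega$ and their simulated copies $\hat{\bs\omega}$ are driven by the same command:
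\begin{equation}\label{eq:rotor}
\tau_m\dot{\bs\omega}=\sqrt{\bs\omega_{sd}}-\bs\omega,\qquad
\tau_m\dot{\hat{\bs\omega}}=\sqrt{\bs\omega_{sd}}-\hat{\bs\omega},\qquad
(v_f,\bs\tau)=C_TM\bs\omega_s .
\end{equation}
Roots are taken entrywise, and $\bs\omega_s,\hat{\bs\omega}_s$ are the entrywise squares of $\bs\omega,\hat{\bs\omega}$. The matrix $M\in\real^{4\times n}$ has rank four, its first row consists of ones, and $C_T>0$.

\section{Control and Observer Design}\label{sec:design}
We next recall the observer and the controller, and write down the resulting error equations.

\subsection{Extended High-Gain Observer}
The extended state $\bs\chi\in\real^{30}$ consists of three chains,
\[
\bs\chi^1=(\bs\rho_1,\bs\rho_2,\bs\sigma_\rho),\qquad
\bs\chi^2=(\bs\xi_1,\bs\xi_2,\bs\varsigma_\xi),\qquad
\bs\chi^3=(\bs p_{c_1},\bs p_{c_2},\bs p_{c_3},\bs\sigma_{pc}),
\]
of lengths $(\varrho_1,\varrho_2,\varrho_3)=(3,3,4)$. Let $\varphi=(\dot{\bs\sigma}_\rho,\dot{\bs\varsigma}_\xi,\dot{\bs\sigma}_{pc})$. The plant and the observer are
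\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\bs\chi}&=A\bs\chi+B_1[\bar f(\bs\chi)+\bar G\bs\omega_s]+B_2\varphi,\\
\dot{\hat{\bs\chi}}&=A\hat{\bs\chi}+B_1[\bar f(\hat{\bs\chi})+\bar G\hat{\bs\omega}_s]+H(\bs\chi-\hat{\bs\chi}).
\end{aligned}
\end{equation}
The matrix $A$ shifts each chain, $B_1$ feeds the $\bs\rho_2$ and $\bs\xi_2$ rows, and $B_2$ feeds the last row of each chain. Suppressing the arguments $\bs\vartheta_1$ and $\bs\nu$, we have
\[
\bar f(\bs\chi)=(g\bs e_z-\bs p_{c_3},\ f(\bs\xi_2)),\qquad \bar G=C_T\operatorname{diag}(-R_3/m,\ G)\,M .
\]
The correction in row $j$ of chain $i$ is $\alpha^i_j\epsilon^{-j}(\bs\chi^i_1-\hat{\bs\chi}^i_1)$, where $s^{\varrho_i}+\alpha^i_1s^{\varrho_i-1}+\dots+\alpha^i_{\varrho_i}$ is Hurwitz.

Put $\bs\eta^i_j=(\bs\chi^i_j-\hat{\bs\chi}^i_j)/\epsilon^{\varrho_i-j}$, $\tilde{\bs\omega}=\bs\omega-\hat{\bs\omega}$, $\tilde{\bs\omega}_s=\bs\omega_s-\hat{\bs\omega}_s$, and $\bs\Delta=(\bs\eta,\tilde{\bs\omega}_s,\tilde{\bs\omega})$. Subtraction gives
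\begin{gather}
\epsilon\dot{\bs\eta}=F\bs\eta+B_1[\bar f(\bs\chi)-\bar f(\hat{\bs\chi})+\bar G\tilde{\bs\omega}_s]+\epsilon B_2\varphi,\label{eq:eta}\\
\tau_m\dot{\tilde{\bs\omega}}=-\tilde{\bs\omega},\qquad
\tau_m\dot{\tilde{\bs\omega}}_s=-2\tilde{\bs\omega}_s+2\operatorname{diag}(\sqrt{\bs\omega_{sd}})\,\tilde{\bs\omega}.\label{eq:omt}
\end{gather}
Here $(F\bs\eta)^i_j=\bs\eta^i_{j+1}-\alpha^i_j\bs\eta^i_1$ with $\bs\eta^i_{\varrho_i+1}=0$, so $F$ is Hurwitz.

\subsection{Output Feedback Control}
Let $\hat{\bs\chi}_s$ be the entrywise saturation of $\hat{\bs\chi}$ to a fixed compact box $\mathcal B$. For positive gains $\gamma_i,\beta_i$, define
\[
\bs u_t=-\gamma_1\bs\rho_1-\gamma_2\bs\rho_2-\bs\sigma_\rho+\bs p_{c_3}-g\bs e_z,\qquad
\bs u_r=-\beta_1\bs\xi_1-\beta_2\bs\xi_2-\bs\varsigma_\xi .
\]
Let $\hat{\bs u}_t=(\hat u_x,\hat u_y,\hat u_z)$ and $\hat{\bs u}_r$ be the same expressions evaluated at $\hat{\bs\chi}_s$. The commands are $\bs\vartheta_r=(\phi_r,\theta_r,0)$ and
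\begin{equation}\label{eq:ctrl}
\begin{gathered}
\phi_r=\tan^{-1}\frac{\hat u_y}{\sqrt{\hat u_x^2+\hat u_z^2}},\qquad
\theta_r=\tan^{-1}\frac{\hat u_x}{\hat u_z},\qquad
\hat v_{fd}=-\frac{m\hat u_z}{\cos\phi_r\cos\theta_r},\\
\hat{\bs\tau}_d=G^{-1}[\hat{\bs u}_r-f(\hat{\bs\xi}_{2s})],\qquad
\bs\omega_{sd}=C_T^{-1}M^\top(MM^\top)^{-1}(\hat v_{fd},\hat{\bs\tau}_d).
\end{gathered}
\end{equation}
For positive thrust, that is, for $\hat u_z<0$, they satisfy $-\hat v_{fd}R_3(\bs\vartheta_r)/m=\hat{\bs u}_t$.\footnote{The numerator of $\phi_r$ is printed in~\cite{BS} with the opposite sign. The sign in~\eqref{eq:ctrl} is the one that gives this identity, on which~\cite{BS} also relies.} Substituting into~\eqref{eq:plant} yields
\begin{equation}\label{eq:cl}
\dot{\bs\rho}=A_\rho\bs\rho+(0,\ \bs e_\vartheta+\bs w_\rho),\qquad
\dot{\bs\xi}=A_\xi\bs\xi+(0,\ \bs w_\xi),
\end{equation}
where
\begin{gather*}
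A_\rho=\begin{bmatrix}0&I_3\\-\gamma_1I_3&-\gamma_2I_3\end{bmatrix},\qquad
A_\xi=\begin{bmatrix}0&I_3\\-\beta_1I_3&-\beta_2I_3\end{bmatrix},\qquad
\bs e_\vartheta=-\frac{v_f}{m}[R_3(\bs\vartheta_r+\bs\xi_1)-R_3(\bs\vartheta_r)],\\
\bs w_\rho=\hat{\bs u}_t-\bs u_t-\frac{v_f-\hat v_{fd}}{m}R_3(\bs\vartheta_r),\qquad
\bs w_\xi=\hat{\bs u}_r-\bs u_r+f(\bs\xi_2)-f(\hat{\bs\xi}_{2s})+G(\bs\tau-\hat{\bs\tau}_d).
\end{gather*}
We call~\eqref{eq:eta}--\eqref{eq:cl} the \emph{full loop}. The \emph{lag-free loop} is obtained by deleting the terms in $v_f-\hat v_{fd}$ and $\bs\tau-\hat{\bs\tau}_d$ from $\bs w=(\bs w_\rho,\bs w_\xi)$. The closed loop analyzed in~\cite[Appendix~F]{BS} is lag-free and also omits $\bs e_\vartheta$. Our proof uses only upper bounds on $\bs w$ and $\bs e_\vartheta$, so it covers that system too.

\section{Stability Analysis}\label{sec:stab}
We first fix the domain and the assumptions. We then state two lemmas, the theorem, and an example that shows what cannot be improved.

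\subsection{Domain of Operation}
Let $P_\rho,P_\xi,P_\eta$ solve $PX+X^\top P=-I$ for $X=A_\rho,A_\xi,F$, respectively. Write $V_\rho,V_\xi,V_\eta$ for their quadratic forms and $\lambda_\rho,\lambda_\xi$ for the largest eigenvalues of $P_\rho,P_\xi$. Fix $\delta\in(0,\pi/2)$. As in~\cite{BS}, the domain of $\bs q=(\bs\rho,\bs\xi)$ is $\Omega_q=\{V_\rho<c_\rho,\ V_\xi<c_\xi\}$, where
\begin{equation}\label{eq:levels}
0<c_\xi<\frac{(\beta_1+1)\delta^2}{2\beta_2},\qquad c_\rho>\lambda_\rho(2L_e\delta\lambda_\rho)^2,
\end{equation}
and $L_e$ is a constant such that $\norm{\bs e_\vartheta}\le L_e\norm{\bs\xi_1}$ there. If the rotor speeds are at most $\omega_{\max}$, one valid choice is $L_e=2nC_T\omega_{\max}^2/m$.

The following assumptions are required to hold while $\bs q\in\Omega_q$, with constants independent of $\epsilon$ and $\tau_m$.

\begin{assumption}[Disturbances and Saturation]\label{as:1}
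The rate $\varphi$ is continuous, $\norm{\varphi}\le\kappa$ for some $\kappa>0$, and $\bs\chi\in\mathcal B$.
\end{assumption}

\begin{assumption}[Well-Defined Commands]\label{as:2}
The control law remains defined, with $\hat u_z<0$, $|\phi_r|,|\theta_r|<\pi/2-\delta$, and $\bs\omega_{sd}\in[0,\omega_{\max}^2]^n$. The signal $\bs\nu$ is continuous and bounded, and $\bs\omega(0),\hat{\bs\omega}(0)\in[0,\omega_{\max}]^n$.
\end{assumption}

\begin{assumption}[Regular Commands]\label{as:3}
There is $u_0>0$ with $\hat u_z\le-u_0$, and $\bs\nu$ is a Lipschitz function of $(t,\bs\xi_1,\hat{\bs\chi}_s)$.
\end{assumption}

\begin{remark}
Assumptions~\ref{as:1} and~\ref{as:2} collect the standing conditions of~\cite{BS}. The inclusion $\bs\chi\in\mathcal B$ expresses the rule that state feedback never saturates. Boundedness of $\bs\nu$ is implicit in the Lipschitz bound on $\bar f$ used there. Since $\bs\varsigma_\xi$ contains $\ddot{\bs\vartheta}_r$, a bound $\kappa$ independent of $\epsilon$ is a real restriction, and we inherit it. Assumption~\ref{as:3} is not in~\cite{BS} and is used only for the rotor lag. Given its first part, its second part holds for $\bs\nu=0$, and for the formula of~\cite{BS} evaluated at the saturated estimates and the commanded thrust.
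\end{remark}

The domain of $\bs\Delta$ in~\cite{BS} is an ellipsoid
\[
\Omega_\Delta=\{V_\Delta\le c_\Delta\},\qquad V_\Delta=d_3V_\eta+V_\omega,\qquad V_\omega=d_2\norm{\tilde{\bs\omega}_s}^2+\norm{\tilde{\bs\omega}}^2,
\]
with sufficiently small positive weights. (We absorb a factor $1/\epsilon$ of~\cite{BS} into $d_3$.) We allow any weights and level with
\begin{equation}\label{eq:weights}
d_2\le\frac1{2\omega_{\max}^2},\qquad d_3\le\frac{d_2\,\epsilon}{2C_1\tau_m},\qquad c_\Delta\ge c_0d_3 .
\end{equation}
Here $c_0>0$ is arbitrary but fixed, and $C_1$ is the constant in~\eqref{eq:Veta} below.

The set $\Omega_q$ is the open unit ball of the norm
\[
N(\bs q)=\max\{N_\rho,N_\xi\},\qquad N_\rho=\sqrt{V_\rho/c_\rho},\qquad N_\xi=\sqrt{V_\xi/c_\xi}.
\]
Solving for $P_\xi$ gives
\[
V_\xi=\frac{\beta_1+1}{2\beta_2}\norm{\bs\xi_1}^2+\frac{\beta_1\norm{\bs\xi_2}^2+\norm{\beta_2\bs\xi_1+\bs\xi_2}^2}{2\beta_1\beta_2}.
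\]
Hence the two conditions in~\eqref{eq:levels} imply, respectively,
\begin{equation}\label{eq:lambda}
\norm{\bs\xi_1}\le\delta'N_\xi\ \text{ for some }\delta'<\delta,\qquad
\lambda:=\min\Big\{\frac1{2\lambda_\xi},\ \frac1{2\lambda_\rho}-L_e\delta\sqrt{\frac{\lambda_\rho}{c_\rho}}\Big\}>0 .
\end{equation}

\begin{lemma}[Decay of the Domain Norm]\label{lem:N}
There is a constant $C$ such that, along~\eqref{eq:cl} and while $\bs q\in\Omega_q$, the right derivative of $N$ satisfies
\[
D^+N\le-\lambda N+C\norm{\bs w}.
\]
\end{lemma}
\begin{proof}Given in Appendix~\ref{A:N}.\end{proof}

\subsection{Rotor Lag}
Each rotor filters the square root of its command, and the plant receives the square of the result. The next lemma bounds the error of this operation without requiring a lower bound on the rotor speed.

\begin{lemma}[Rotor Lag]\label{lem:lag}
If $\tau_m\dot\omega=\sqrt u-\omega$, where $u\ge0$ is continuous and $\omega(0)\ge0$, then
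\[
|\omega(t)^2-u(t)|\le2e^{-t/\tau_m}|\omega(0)^2-u(t)|+\frac2{\tau_m}\int_0^te^{-(t-s)/\tau_m}|u(s)-u(t)|\,ds .
\]
\end{lemma}
\begin{proof}Given in Appendix~\ref{A:lag}.\end{proof}

\subsection{Stability Under Output Feedback}
\begin{theorem}[Stability Under Output Feedback]\label{thm:main}
Consider either the lag-free loop under Assumptions~\ref{as:1} and~\ref{as:2}, with $r=\epsilon\kappa$, or the full loop under Assumptions~\ref{as:1}--\ref{as:3}, with $r=\epsilon\kappa+(1+\kappa)\tau_m$. Let $\Omega_A\subset\Omega_q\times\real^{30+2n}$ be compact, and put $a=\max_{\Omega_A}N(\bs q)<1$ and $h=\max\{\epsilon,\tau_m\}$. There are $\epsilon^*,c,C>0$ such that, for all $\epsilon,\tau_m\in(0,\epsilon^*)$, every solution with $(\bs q(0),\bs\Delta(0))\in\Omega_A$ exists for all $t\ge0$, and
\begin{enumerate}
\item $\bs q(t)$ stays in the compact subset $\{N\le(1+a)/2\}$ of $\Omega_q$, and $\bs\Delta(t)$ stays in $\Omega_\Delta$ if it starts there;
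\item the errors converge exponentially to an $O(r)$ neighborhood of the origin:
\begin{align}
\norm{\bs\Delta(t)}&\le C\,(e^{-ct/h}+\epsilon\kappa),\label{eq:fast}\\
N(\bs q(t))&\le\big(N(\bs q(0))+Ch\big)e^{-\lambda t}+Cr.\label{eq:slow}
\end{align}
\end{enumerate}
In particular, the radius is $O(\epsilon\kappa)$ for the lag-free loop. It is also $O(\epsilon\kappa)$ for the full loop when $\tau_m\le\mu\epsilon$ with $\mu$ fixed, since then $r\le(1+\mu+\mu/\kappa)\epsilon\kappa$.
\end{theorem}
\begin{proof}Given in Appendix~\ref{A:main}.\end{proof}

\subsection{Relation to the Original Statement}
Taking $\Omega_A\subset\Omega_q\times\Omega_\Delta$ gives~\cite[Theorem~3]{BS} with two changes in its wording. Without them that statement is false.

First, \cite{BS} asserts that $\Omega_A$ itself is positively invariant. A single point with $\bs\rho_2\ne0$ is a counterexample, because $\dot{\bs\rho}_1=\bs\rho_2$. Part~(i) gives the valid form of the assertion: the forward orbit of $\Omega_A$ stays in a compact subset of $\Omega_q\times\Omega_\Delta$.

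Second, the printed statement puts no condition on $\tau_m$. Its proof does take $\tau_m$ to be small, and the text of~\cite{BS} places the rotors on the time scale of the observer. The next result shows that the full loop needs $\tau_m=O(\epsilon)$ to reach the radius $O(\epsilon\kappa)$.

\begin{proposition}[Necessity of the Lag Term]\label{prop:sharp}
There are a full loop satisfying Assumptions~\ref{as:1}--\ref{as:3} and a constant $b_0>0$ with the following property. For all $\epsilon,\tau_m\in(0,1]$, a solution that starts at $(\bs q,\bs\Delta)=0$ with equal rotor speeds either leaves $\Omega_q$ or satisfies
\[
\limsup_{t\to\infty}\big(\norm{\bs q(t)}+\norm{\bs\Delta(t)}\big)\ge b_0\tau_m .
\]
\end{proposition}
\begin{proof}Given in Appendix~\ref{A:sharp}.\end{proof}

\section{Conclusions and Future Directions}\label{sec:concl}
We proved the output feedback theorem of~\cite{BS}, in corrected form, by measuring the tracking error in the norm defined by the domain of operation. The single estimate~\eqref{eq:slow} gives both confinement and convergence of that error. With regular commands the argument also covers the rotor lag, whose contribution of order $\tau_m$ cannot be removed.

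Two features of the original setting remain. The initial observer error is bounded in the scaled coordinates, and the bound on $\dot{\bs\varsigma}_\xi$ is assumed. It would be useful to derive such a bound from conditions on the external disturbances and the reference alone.

\appendix
\section{Proof of Lemma~\ref{lem:N} (Decay of the Domain Norm)}\label{A:N}
Let $\dot x=Xx+y$ with $PX+X^\top P=-I$, and write $\norm{x}_P=\sqrt{x^\top Px}$. By the Cauchy--Schwarz inequality,
\[
D^+\norm{x}_P=\frac{-\norm{x}^2+2x^\top Py}{2\norm{x}_P}\le-\frac{\norm{x}_P}{2\lambda_{\max}(P)}+\norm{y}_P .
\]
The final bound also holds at $x=0$, where $D^+\norm{x}_P=\norm{y}_P$. We apply it to~\eqref{eq:cl} and use $\norm{\bs e_\vartheta}\le L_e\delta N$:
\[
D^+N_\xi\le-\frac{N_\xi}{2\lambda_\xi}+C\norm{\bs w},\qquad
D^+N_\rho\le-\frac{N_\rho}{2\lambda_\rho}+L_e\delta\sqrt{\frac{\lambda_\rho}{c_\rho}}\,N+C\norm{\bs w}.
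\]
The right derivative of a maximum is that of one of the terms attaining it. For such a term, the corresponding right-hand side is at most $-\lambda N+C\norm{\bs w}$ by~\eqref{eq:lambda}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:lag} (Rotor Lag)}\label{A:lag}
By variation of constants, $\omega(t)$ is a weighted average $\langle Y\rangle$ of nonnegative numbers. The value $\omega(0)$ has weight $e^{-t/\tau_m}$, and $\sqrt{u(s)}$ has weight $\tau_m^{-1}e^{-(t-s)/\tau_m}ds$ for $0\le s\le t$. With $y=\sqrt{u(t)}$, the claim reads $|\langle Y\rangle^2-y^2|\le2\langle|Y^2-y^2|\rangle$. If $\langle Y\rangle\ge y$, it follows from $\langle Y\rangle^2\le\langle Y^2\rangle$. Otherwise,
\[
y^2-\langle Y\rangle^2\le2y\langle y-Y\rangle\le2\langle(y+Y)|y-Y|\rangle=2\langle|Y^2-y^2|\rangle .\tag*{$\blacksquare$}
\]

\section{Proof of Theorem~\ref{thm:main} (Stability Under Output Feedback)}\label{A:main}
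We use the scalar comparison principle~\cite[Lemma~3.4]{Khalil}: if $v$ and $b$ are continuous and $D^+v\le-kv+b$, then $v(t)\le e^{-kt}v(0)+\int_0^te^{-k(t-s)}b(s)\,ds$. The letter $C$ denotes constants independent of $t,\epsilon,\tau_m,\kappa$, and the initial point in $\Omega_A$. We decrease $\epsilon^*\le1$ finitely many times.

Let $[0,T)$ be the largest interval on which the solution exists with $N(\bs q)<1$ and $\epsilon\norm{\bs\eta}<1$. It is nonempty for small $\epsilon^*$. On this interval the rotor speeds lie in $[0,\omega_{\max}]$, and $|\theta|\le\pi/2-(\delta-\delta')$ by~\eqref{eq:lambda}. The estimates that enter $\bar f$ are $\hat{\bs\xi}_2=\bs\xi_2-\epsilon\bs\eta^2_2$ and $\hat{\bs p}_{c_3}=\bs p_{c_3}-\epsilon\bs\eta^3_3$. Thus $f,\bar f,G,\bar G$ are evaluated on fixed compact sets, where they are bounded and Lipschitz. Since $\bs\chi\in\mathcal B$, saturation does not increase the estimation error. Therefore
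\begin{equation}\label{eq:lip}
\norm{\hat{\bs\chi}_s-\bs\chi}\le\norm{\bs\eta},\qquad
\norm{\bar f(\bs\chi)-\bar f(\hat{\bs\chi})}\le C\epsilon\norm{\bs\eta},\qquad
\norm{\bs w}\le C\big(\norm{\bs\eta}+\norm{\bs\omega_s-\bs\omega_{sd}}\big).
\end{equation}
The term $\norm{\bs\omega_s-\bs\omega_{sd}}$ is absent for the lag-free loop.

\medskip\noindent\emph{Step 1: Observer error.}
By~\eqref{eq:omt}, $\tilde{\bs\omega}(t)=e^{-t/\tau_m}\tilde{\bs\omega}(0)$, so $\norm{\tilde{\bs\omega}_s}\le2\omega_{\max}\norm{\tilde{\bs\omega}}\le Ce^{-t/\tau_m}$. For small $\epsilon^*$, \eqref{eq:eta}, \eqref{eq:lip}, and Young's inequality give
\begin{equation}\label{eq:Veta}
\epsilon\dot V_\eta\le-\norm{\bs\eta}^2+C\norm{\bs\eta}\big(\epsilon\norm{\bs\eta}+\norm{\tilde{\bs\omega}_s}+\epsilon\kappa\big)
\le-4cV_\eta+C_1\big(\norm{\tilde{\bs\omega}_s}^2+\epsilon^2\kappa^2\big),
\end{equation}
where $c\in(0,\frac12]$ and $C_1$ do not depend on $\Omega_A$. We have $\norm{\tilde{\bs\omega}_s}^2\le Ce^{-2ct/h}$, and the rate $2c/h$ is at most half of $4c/\epsilon$. Comparison then gives $V_\eta\le C(e^{-2ct/h}+\epsilon^2\kappa^2)$. Hence
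\[
\norm{\bs\Delta(t)}\le CE(t),\qquad E(t):=e^{-ct/h}+\epsilon\kappa,
\]
which is~\eqref{eq:fast} on $[0,T)$.

\medskip\noindent\emph{Step 2: Rotor lag (full loop only).}
By Assumption~\ref{as:3}, the law~\eqref{eq:ctrl} is evaluated on a fixed compact subset of the set where it is smooth. So $\bs\omega_{sd}$ is Lipschitz in $(t,\bs\xi_1,\hat{\bs\chi}_s)$. Moreover $\norm{\dot{\bs\chi}}\le C(1+\kappa)$ by~\eqref{eq:obs}, and $\norm{\hat{\bs\chi}_s-\bs\chi}\le CE$. Since $E$ decreases, for $s\le t$ we obtain
\[
\norm{\bs\omega_{sd}(t)-\bs\omega_{sd}(s)}\le C\big[(1+\kappa)(t-s)+E(s)\big].
\]
Also $E(s)\le e^{(t-s)/(2\tau_m)}E(t)$, because $c/h\le1/(2\tau_m)$. Lemma~\ref{lem:lag}, applied to each rotor, now gives
\[
\norm{\bs\omega_s(t)-\bs\omega_{sd}(t)}\le C\big[E(t)+(1+\kappa)\tau_m\big].
\]

\medskip\noindent\emph{Step 3: Tracking error.}
For either loop, \eqref{eq:lip} now shows $\norm{\bs w(t)}\le C(e^{-ct/h}+r)$. Take $\epsilon^*\le c/(2\lambda)$. By Lemma~\ref{lem:N} and comparison,
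\[
N(\bs q(t))\le e^{-\lambda t}N(\bs q(0))+C\int_0^te^{-\lambda(t-s)}\big(e^{-cs/h}+r\big)\,ds
\le\big(N(\bs q(0))+Ch\big)e^{-\lambda t}+Cr,
\]
which is~\eqref{eq:slow} on $[0,T)$. For small $\epsilon^*$, \eqref{eq:slow} and~\eqref{eq:fast} give $N\le(1+a)/2$ and $\epsilon\norm{\bs\eta}\le1/2$ there. All states are then bounded, the control law stays defined, and both inequalities defining $T$ hold with a fixed margin. If $T$ were finite, the interval could be extended. Thus $T=\infty$, which proves~(ii) and the first half of~(i).

\medskip\noindent\emph{Step 4: The set $\Omega_\Delta$.}
By~\eqref{eq:omt} and the bound on $d_2$ in~\eqref{eq:weights},
\[
\tau_m\dot V_\omega\le-2d_2\norm{\tilde{\bs\omega}_s}^2-2(1-d_2\omega_{\max}^2)\norm{\tilde{\bs\omega}}^2\le-V_\omega .
\]
We combine this with~\eqref{eq:Veta}. The bound on $d_3$ gives $d_3C_1\norm{\tilde{\bs\omega}_s}^2/\epsilon\le V_\omega/(2\tau_m)$, so
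\[
\dot V_\Delta\le-\frac ch V_\Delta+C_1d_3\epsilon\kappa^2 .
\]
This is negative on $\{V_\Delta=c_\Delta\}$ once $C_1h\epsilon\kappa^2<cc_0$, so $\bs\Delta$ cannot leave $\Omega_\Delta$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:sharp} (Necessity of the Lag Term)}\label{A:sharp}
Let each of the last three rows of $M$ sum to zero, as for the hexrotor of~\cite{BS}. A pure thrust command is then shared equally among the rotors. Take a reference at rest at the origin, $\bs\nu=\bs\varsigma_\xi=0$, and $\bs\sigma_\rho=b\sin(t)\,\bs e_z$ with $b>0$. Fix $\omega_{\max}$ above the hover speed and $L_e=2nC_T\omega_{\max}^2/m$. If $\mathcal B$ is a small box around the origin and $\delta$ is small, all commands are close to hover, so Assumptions~\ref{as:2} and~\ref{as:3} hold. Taking $\delta,c_\xi,c_\rho,b$ small enough, subject to~\eqref{eq:levels}, gives Assumption~\ref{as:1} with $\kappa=b$.

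From the stated initial condition the motion is vertical and all rotors have a common speed $\omega$. Suppose that $\bs q$ stays in $\Omega_q$. Let $z$ be the vertical position error and put $v=v_f/m=nC_T\omega^2/m$. By~\eqref{eq:plant} and~\eqref{eq:rotor},
\[
v=g+b\sin t-\ddot z,\qquad -\hat u_z=\frac{nC_T}{m}(\omega+\tau_m\dot\omega)^2\ge v+\tau_m\dot v .
\]
On the other hand, $-\hat u_z\le g+b\sin t+C(\norm{\bs q}+\norm{\bs\eta})$, because $\norm{\hat{\bs\chi}_s-\bs\chi}\le\norm{\bs\eta}$. Consequently
\[
\tau_mb\cos t\le\ddot z+\tau_mz^{(3)}+C(\norm{\bs q}+\norm{\bs\eta}).
\]
Fix a smooth, nonzero function $\zeta\ge0$ supported in $(-\pi/2,\pi/2)$. Multiply by $\zeta(t-2\pi k)$, for an integer $k\ge1$, and integrate by parts until only $\dot z$ remains. Since $|\dot z|\le\norm{\bs q}$ and $\tau_m\le1$,
\[
\tau_mb\int\zeta(t)\cos t\,dt\le C\sup_{|t-2\pi k|\le\pi/2}\big(\norm{\bs q(t)}+\norm{\bs\eta(t)}\big).
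\]
The integral is positive, and $C$ does not depend on $\epsilon$, $\tau_m$, or $k$. Letting $k\to\infty$ proves the claim. \hfill$\blacksquare$

\end{document}
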